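# Least Condition Number under Path-Independent Isometric Vector Transport on Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates of Riemannian descent methods are often expressed through the smoothness and strong monotonicity constants of the gradient, measured with a vector transport. We ask how small their ratio can be on the initial sublevel set when the transport is isometric and path-independent, and when both the transport and the cost function may be chosen freely. On hyperbolic space of curvature $-1$ and dimension $n\ge2$, the infimum at initial distance $D$ from the minimizer is $(1+o(1))(D/\log D)^2$ as $D\to\infty$. Under parallel transport, it has order $D$. If the sublevel set must contain a ball of radius $\rho$, the least ratio is exactly $\sinh\rho/\rho$. Both lower bounds hold on every Hadamard manifold with curvature at most $-1$. The order $(D/\log D)^2$ is also exact for positive definite matrices of any fixed size $m\ge2$ with the affine-invariant metric.

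## 1 Introduction

A quasi-Newton method on a manifold compares gradients that belong to different tangent spaces. Since parallel transport can be expensive, it is commonly replaced by another vector transport [1,2]. A convenient choice is to fix an orthonormal frame and to keep the coordinates of a vector unchanged. This transport is isometric and does not depend on a path. Huang, Absil and Gallivan [3] developed it for matrix manifolds, and a compatible retraction is constructed in [4].

Li, Huang, Ansari and Yao [5] based the analysis of a descent method on an isometric transporter $\mathscr L$ with $\mathscr L(x,z)=\mathscr L(y,z)\mathscr L(x,y)$. Their rates use the inequality

$$\mu\|R_x^{-1}y\|^2\le g\big(\mathscr L(y,x)\operatorname{grad}f(y)-\operatorname{grad}f(x),\,R_x^{-1}y\big)\le L\|R_x^{-1}y\|^2, \tag{1}$$

where $R$ is a retraction; see [5, (18)]. They also require the derivative of $R_x$ to coincide with $\mathscr L$. That requirement makes $R_x$ a local isometry, so it forces the manifold to be flat. Inequality (1) is meaningful without it, and this raises the question studied here: *how small can $\kappa=L/\mu$ be on a curved manifold, if $f$, $R$ and $\mathscr L$ are all at our disposal?*

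The corresponding question for parallel transport is understood. Hamilton and Moitra [6, Theorem A.1] proved that the condition number on a hyperbolic disc grows at least linearly with the radius. Martínez-Rubio [7] also obtained a lower bound on balls. Criscitiello and Boumal [8, Proposition 28] extended the obstruction to other Hadamard manifolds; see also [9]. The squared distance attains linear growth on hyperbolic space. These results concern the Riemannian Hessian. They do not apply to (1), in which a rotating frame can create or destroy convexity. We know of no earlier bound that is valid for all frames.

Suppose that (1) is required on the sublevel set of a starting point at distance $D$ from the minimizer. We prove that on hyperbolic space of curvature $-1$ and dimension $n\ge 2$ the infimum of $\kappa$ is

$$\Big(1+O\Big(\frac{\log\log D}{\log D}\Big)\Big)\frac{D^2}{\log^2D}.$$

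The squared distance is far from optimal: a sublevel set containing a ball of radius $\rho$ forces $\kappa\ge\sinh\rho/\rho$, whichever frame is used. The nearly optimal functions are long, narrow valleys. Our bounds concern the constants on which convergence guarantees depend, and they are not oracle complexity bounds.

The lower bounds come from the Gauss map of a level set, read in the frame. The comparison of lengths in Theorem 3.2 is in the spirit of Milnor's work on map distortion [10], which was continued by Kloeckner [11].

Section 2 formulates the problem. The lower bounds are proved in Sect. 3, and the matching constructions are given in Sect. 4.

## 2 Preliminaries

Throughout, $(M,g)$ is a complete connected Riemannian manifold of dimension $n\ge2$, with sectional curvature $K$. We write $B(z,\rho)$ for an open ball, $\omega_n$ for the volume of the Euclidean unit ball, and $\mathbb H^n$ for hyperbolic space with $K=-1$.

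We use the following forms of the Gauss lemma and of the Rauch and Hessian comparison theorems [12]. Let $M$ be a Hadamard manifold and $r=\operatorname{dist}(z,x)>0$.

- The differential of $\exp_z^{-1}$ at $x$ is isometric on the radial line and preserves orthogonality to it.
- On the orthogonal complement, its singular values are at most $1$. They are at most $r/\sinh r$ if $K\le-1$, and at least $r/\sinh r$ if $K\ge-1$.
- If $K\le-1$, the Hessian of $\frac12\operatorname{dist}^2(z,\cdot)$ is at least $r\coth r$ on that complement, with equality on $\mathbb H^n$.

**Definition 2.1** A *path-independent isometric transporter* is a smooth family of linear isometries $\mathscr L(x,y):T_xM\to T_yM$ such that $\mathscr L(x,z)=\mathscr L(y,z)\mathscr L(x,y)$ for all $x,y,z\in M$.

Equivalently, $\mathscr L(x,y)=E_y^{-1}E_x$ for a smooth family of linear isometries $E_x:T_xM\to\mathbb R^n$. For $f\in C^2(M)$, put

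$$G(x)=E_x\operatorname{grad}f(x),\qquad A_x=E_x^{-1}\,\mathrm dG_x. \tag{2}$$

Thus $A_x\eta$ is the derivative of $y\mapsto\mathscr L(y,x)\operatorname{grad}f(y)$ at $x$ in the direction $\eta$. The operator $A_x$ need not be symmetric.

**Definition 2.2** Let $\mathscr L$ be as in Definition 2.1, $f\in C^2(M)$, $\operatorname{grad}f(x_0)\ne0$ and $0<\mu\le L$. Let $\Omega$ be the connected component of $\{f\le f(x_0)\}$ that contains $x_0$. The triple $(\mathscr L,f,x_0)$ is *$(\mu,L)$-regular*, with *condition number* $\kappa=L/\mu$, iff

$$\mu\|\eta\|^2\le g(A_x\eta,\eta)\le L\|\eta\|^2,\qquad\forall x\in\Omega,\ \eta\in T_xM. \tag{3}$$

**Remark 2.1** For any retraction, putting $y=R_x(t\eta)$ in (1) and letting $t\to0$ gives (3). Conversely, following [4], let $R_x(t\eta)$ be the integral curve of the vector field $\mathscr L(x,\cdot)\eta$ that starts at $x$. The first derivative of $f$ along this curve is $\langle G,E_x\eta\rangle$. The second is $g(A\xi,\xi)$, where $\xi$ is the velocity. Hence (3) expresses uniform retraction-convexity and smoothness for this retraction, and it integrates to (1) along every such arc in $\Omega$. Likewise, the stronger bound $\|A\|\le L$ integrates to the Lipschitz inequality [5, (5)].

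The next lemma adapts the usual gradient flow argument for the Polyak–Łojasiewicz inequality.

**Lemma 2.1** *Let $(\mathscr L,f,x_0)$ be $(\mu,L)$-regular. Then $\Omega$ is a compact domain with $C^2$ boundary $\Sigma=\Omega\cap\{f=f(x_0)\}$. It contains exactly one stationary point $x^*$, and every trajectory of $-\operatorname{grad}f$ in $\Omega$ converges to $x^*$. Define*

$$h=\sqrt{2(f-f(x^*))/L}\ \text{ on }\Omega,\qquad w=h(x_0).$$

*Then*

$$\kappa^{-1/2}\le\|\operatorname{grad}h\|=\frac{\|G\|}{Lh}\le1\quad\text{on }\Omega\setminus\{x^*\}. \tag{4}$$

*In particular, a trajectory has length at most $\sqrt\kappa\,(h_1-h_2)$ between the levels $h_1>h_2$, and*

$$\operatorname{dist}(x,x^*)\le\sqrt\kappa\,h(x),\qquad \operatorname{dist}(x,\Sigma)\ge w-h(x),\qquad\forall x\in\Omega. \tag{5}$$

*Proof* A trajectory starting in $\Omega$ stays there. Since $E$ is isometric, along it we have

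$$\frac{\mathrm d}{\mathrm dt}f=-\|G\|^2,\qquad -2L\|G\|^2\le\frac{\mathrm d}{\mathrm dt}\|G\|^2\le-2\mu\|G\|^2.$$

Its speed therefore decays exponentially. By completeness, it exists for all $t\ge0$ and converges to a stationary point in $\Omega$. At a stationary point, $A$ equals $\operatorname{Hess}f$, which is then positive definite. The basins of these points are thus disjoint open sets that cover $\Omega$. As $\Omega$ is connected, there is only one such point.

Integration over $[0,\infty[$ gives

$$2\mu(f-f(x^*))\le\|G\|^2\le2L(f-f(x^*)),$$

which is (4). The length bound and the first inequality in (5) follow. So the closed set $\Omega$ is bounded, hence compact, and $f(x_0)$ is a regular value on it. A shortest geodesic from $x$ to $\Sigma$ stays in $\Omega$, and (4) then gives the second inequality in (5). □

The quantity to be determined is

$$\kappa_M(D)=\inf\big\{L/\mu:\ (\mathscr L,f,x_0)\text{ is }(\mu,L)\text{-regular and }\operatorname{dist}(x_0,x^*)\ge D\big\},$$

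where $\inf\emptyset=+\infty$. Clearly, $\kappa_{\mathbb R^n}(D)=1$.

**Remark 2.2** Apply Algorithm 2.1 of [5] to a regular triple, with the retraction of Remark 2.1, $d_k=-\operatorname{grad}f(x_k)$ and $B_k=L\,\mathrm{id}$. By (3), $f$ decreases along the whole trial step, whose step size is $1/L$. The total decrease is at least $\|d_k\|^2/(2L)$, so the step is accepted. By (4), the error $f(x_k)-f(x^*)$ is multiplied by at most $1-1/\kappa$ in each iteration. Thus $\kappa$ gives a linear rate on curved manifolds as well.

## 3 Lower Bounds

In this section, $(\mathscr L,f,x_0)$ is a $(\mu,L)$-regular triple and the notation of Lemma 2.1 is used. For $0<t\le w$, let $\Omega_t=\{x\in\Omega:h(x)\le t\}$ and $\Sigma_t=\partial\Omega_t$.

**Proposition 3.1** *For $0<t\le w$, the map $u=G/\|G\|$ is a $C^1$ diffeomorphism of $\Sigma_t$ onto $\mathbb S^{n-1}$, and*

$$\|\mathrm du(\xi)\|\ge\frac{\mu\|\xi\|}{\|G\|}\ge\frac{\|\xi\|}{\kappa t},\qquad\forall\xi\in T\Sigma_t. \tag{6}$$

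*Consequently, any two points of $\Sigma$ are joined in $\Sigma$ by a path of length at most $\pi\kappa w$.*

*Proof* Orient $M$ by $E$. The isometry $E_x$ sends the outer unit normal of $\Sigma_t$ to $u(x)$. It therefore maps $T_x\Sigma_t$ onto $T_{u(x)}\mathbb S^{n-1}$ and preserves the boundary orientations. For $\xi\in T_x\Sigma_t$,

$$\langle\mathrm du(\xi),E_x\xi\rangle=\frac{g(A_x\xi,\xi)}{\|G\|}\ge\frac{\mu\|\xi\|^2}{\|G\|}.$$

Together with (4), this proves (6). It also shows that $E_x^{-1}\mathrm du$ has positive definite symmetric part on $T_x\Sigma_t$, and hence positive determinant. Thus $u$ is an orientation-preserving local diffeomorphism.

The degree of $G/\|G\|$ on $\partial\Omega_t$ is the sum of the indices of the zeros of $G$ in $\Omega_t$ [13]. The only zero is $x^*$, and its index is $1$. So every point of the sphere has exactly one preimage. For the last assertion, pull back a shortest great-circle arc. □

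**Theorem 3.1** *For $0<t\le w$, and in particular for $0<t\le\operatorname{dist}(x_0,x^*)/\sqrt\kappa$,*

$$\operatorname{vol}B(x^*,t)\le\kappa^{n-1}\omega_nt^n.$$

*Proof* By Proposition 3.1 and (4),

$$n\omega_n\ge\int_{\Sigma_t}\Big(\frac{\mu}{\|G\|}\Big)^{n-1}=(\kappa t)^{1-n}\int_{\Sigma_t}\|\operatorname{grad}h\|^{1-n}\ge(\kappa t)^{1-n}\int_{\Sigma_t}\|\operatorname{grad}h\|^{-1}.$$

The coarea formula gives $\operatorname{vol}\Omega_t\le\kappa^{n-1}\omega_nt^n$. Finally, $B(x^*,t)\subset\Omega_t$ by (4) and (5). □

**Corollary 3.1** *Suppose that there are $c,\alpha>0$ with $\operatorname{vol}B(x,t)\ge ce^{\alpha t}$ for all $x\in M$ and $t\ge1$. Then*

$$\liminf_{D\to\infty}\ \kappa_M(D)\frac{\log^2D}{D^2}\ge\frac{\alpha^2}{4(n-1)^2}.$$

*Proof* It suffices to consider triples with $\operatorname{dist}(x_0,x^*)\ge D$ and $\kappa\le D^2$. For $t=D/\sqrt\kappa\ge1$, Theorem 3.1 gives $ce^{\alpha t}\le\omega_nD^{2(n-1)}t^n$. Hence $\alpha t\le(2(n-1)+o(1))\log D$. □

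To obtain sharp constants, we use the intrinsic diameter of $\Sigma$ in place of volume.

**Theorem 3.2** *Let $M$ be a Hadamard manifold with $K\le-1$. If $\Omega$ contains a ball of radius $\rho$, then*

$$\kappa\ge\frac{\sinh\rho}{\rho}.$$

*On $\mathbb H^n$, equality is attained for every $\rho>0$.*

*Proof* Since $B(x^*,w)\subset\Omega$ and $\sinh\rho/\rho$ is increasing, we may assume that $\rho\ge w$. Let $z$ be the center of the ball. Two opposite rays from $z$ meet $\Sigma$. Join the two points of intersection by a path in $\Sigma$ of length at most $\pi\kappa w$.

This path avoids $B(z,\rho)$. Outside that ball, the map $x\mapsto\exp_z^{-1}x/\operatorname{dist}(z,x)$ multiplies lengths by at most $1/\sinh\rho$. The image of the path joins antipodal points of the unit sphere. Therefore $\pi\sinh\rho\le\pi\kappa w\le\pi\kappa\rho$.

On $\mathbb H^n$, take $r=\operatorname{dist}(z,\cdot)$, $f=r^2/2$ and $r(x_0)=\rho$, and let $E_x$ be parallel transport from $x$ to $z$. Then $G=\exp_z^{-1}$, and $A$ is symmetric with eigenvalues $1$ and $r/\sinh r$. □

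**Theorem 3.3** *Let $M$ be a Hadamard manifold with $K\le-1$. Then*

$$\operatorname{dist}(x_0,x^*)\le\sqrt\kappa\,\Big(\frac12\log\kappa+2\log\log(2\kappa)+5\Big). \tag{7}$$

*Proof* Put $a=\operatorname{dist}(x_0,x^*)/\sqrt\kappa$, so that $a\le w$. The bracket in (7) exceeds $1$, and we may assume that $a>1$. We construct two curves that remain far apart and then bound the product of their lengths from below.

PART 1. Let $x_1$ be the point with $h(x_1)=w-(a-1)$ on the trajectory from $x_0$. Lemma 2.1 gives $\operatorname{dist}(x_0,x_1)\le\sqrt\kappa\,(a-1)$, and so

$$\ell:=\operatorname{dist}(x_1,x^*)\ge\sqrt\kappa.$$

Let $\Gamma_1$ be the remaining part of the trajectory, including $x^*$. Its length is at most $\sqrt\kappa\,w$. By (5), its distance from $\Sigma$ is at least $a-1$.

Let $\gamma:\mathbb R\to M$ be the unit-speed geodesic with $\gamma(0)=x^*$ and $\gamma(\ell)=x_1$. It meets $\Sigma$ at a negative parameter and at a parameter greater than $\ell$. By Proposition 3.1, these two points are joined by a path $\Gamma_2\subset\Sigma$ of length at most $\pi\kappa w$.

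PART 2. Let $\gamma(s(x))$ be the point of $\gamma$ nearest to $x$, and let $y(x)$ be its distance from $x$. We claim that

$$\|\operatorname{grad}s\|\le1/\cosh y. \tag{8}$$

For $y>0$, differentiate the identity $g(\exp_{\gamma(s)}^{-1}x,\gamma'(s))=0$ in a direction $\xi\in T_xM$. This gives

$$\mathrm ds(\xi)\operatorname{Hess}\big(\tfrac12\operatorname{dist}^2(x,\cdot)\big)(\gamma',\gamma')=g\big(\mathrm d(\exp_{\gamma(s)}^{-1})\xi,\gamma'\big).$$

The Hessian term is at least $y\coth y$, and the right-hand side has absolute value at most $\|\xi\|\,y/\sinh y$. This proves (8) for $y>0$, and continuity covers $y=0$.

For every $\sigma\in[0,\ell]$, both curves meet $\{s=\sigma\}$. Let $y_i(\sigma)$ be the minimum of $y$ on $\Gamma_i\cap\{s=\sigma\}$. These functions are lower semicontinuous. The triangle inequality through $\gamma(\sigma)$ gives $y_1(\sigma)+y_2(\sigma)\ge a-1$. By (8), the length of $\Gamma_i$ is at least $\int_0^\ell\cosh y_i\,\mathrm d\sigma$. The Cauchy–Schwarz inequality now yields

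$$\pi\kappa^{3/2}w^2\ge\Big(\int_0^\ell\sqrt{\cosh y_1\cosh y_2}\,\mathrm d\sigma\Big)^2\ge\frac{\ell^2e^{a-1}}4\ge\frac{\kappa e^{a-1}}4.$$

Theorem 3.2, applied to $B(x^*,w)$, gives $\kappa\ge\sinh w/w\ge\cosh(w/2)$. Hence $w\le2\log(2\kappa)$, and

$$e^a\le16\pi e\,\sqrt\kappa\,\log^2(2\kappa).$$

Since $16\pi e<e^5$, inequality (7) follows. □

## 4 Sharpness of the Bounds

We now show that the coefficient $\frac12$ in (7) cannot be improved on $\mathbb H^n$. The cost function will be a valley along a geodesic ray. Convexity along its walls is supplied by a slow rotation of the frame. The angle of rotation must vanish on the ray, and it is brought to zero across a very thin floor.

For large $k$, put

$$\varepsilon=\frac1{\log k},\qquad w_0=\frac12\log k-8\log\log k,\qquad N=w_0\sqrt k,\qquad b=\frac\varepsilon N.$$

Let $\gamma$ be a unit-speed geodesic line in $\mathbb H^n$. Write $o=\gamma(0)$ and $\mathbf e=\gamma'(0)$, and identify $T_o\mathbb H^n$ with $\mathbb R^n$. In Fermi coordinates $(s,y,\zeta)$ along $\gamma$, where $y\ge0$ and $\zeta\in\mathbb S^{n-2}\subset\mathbf e^\perp$, the metric is

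$$g=\cosh^2y\,\mathrm ds^2+\mathrm dy^2+\sinh^2y\,\|\mathrm d\zeta\|^2.$$

Let $r$ be the distance to the ray $\gamma([0,\infty[)$ and $\nu=\operatorname{grad}r$. We define an angle $\varphi$ and a unit vector $\tau\perp\nu$ as follows.

- On $M_+=\{s\ge0\}$, we have $r=y$. Put $\varphi=\pi/2$ and $\tau=\partial_s/\cosh y$.
- On $M_-=\{s\le0\}$, we have $r=\operatorname{dist}(o,\cdot)$. Use polar coordinates $(r,\varphi,\zeta)$, where $\varphi\in[\pi/2,\pi]$ is the angle with $\mathbf e$ at $o$. Put $\tau=-\partial_\varphi/\sinh r$.

In both regions, $\sinh y=\sinh r\sin\varphi$. Let $W=\{\tau,\nu\}^\perp$, which is trivial for $n=2$. With $s_+=\max\{s,0\}$ and $t=\max\{r-b,0\}$, set

$$f=\frac12\big(s_+^2+r^2+kt^2\big),\qquad \vartheta=\varepsilon^4\Big(2-\frac{s_+}N\Big)\min\Big\{\frac rb,1\Big\}\sin\varphi,\qquad \Phi=\varphi+\vartheta.$$

Off $\gamma$, define the isometries $E_x$ by

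$$E\nu=\cos\Phi\,\mathbf e+\sin\Phi\,\zeta,\qquad E\tau=\sin\Phi\,\mathbf e-\cos\Phi\,\zeta,\qquad E\xi=\sinh y\,\mathrm d\zeta(\xi)\quad(\xi\in W).$$

**Lemma 4.1** *The function $f$ is $C^1$ with locally Lipschitz gradient, and $E$ extends to a locally Lipschitz family of isometries on $\mathbb H^n$. There are absolute constants $C$ and $k_0$ such that, for $k\ge k_0$, the operator (2) satisfies*

$$g(A\eta,\eta)\ge(1-C\varepsilon)\|\eta\|^2\quad\text{for all }\eta,\qquad\|A\|\le(1+C\varepsilon)k \tag{9}$$

*almost everywhere on the compact set $S=\{s\le2N,\ r\le w_0+1\}$.*

*Proof* We have

$$\operatorname{grad}f=p\tau+q\nu,\qquad p=\frac{s_+}{\cosh y},\qquad q=r+kt.$$

The fields $p\tau=s_+\operatorname{grad}s$ and $r\nu$ are continuous, and they are smooth on each of $M_\pm$. The function $q/r$ is Lipschitz. This proves the assertion about $f$.

Let $E^0$ be parallel transport to the nearest point of the ray, followed by parallel transport along $\gamma$ to $o$. It is continuous, and it is smooth on each of $M_\pm$. Moreover,

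$$E=\exp\big(\vartheta(\zeta\mathbf e^\top-\mathbf e\zeta^\top)\big)E^0,\qquad \vartheta\zeta=\varepsilon^4\Big(2-\frac{s_+}N\Big)\frac{r\sin\varphi\,\zeta}{\max\{r,b\}}.$$

The map $r\sin\varphi\,\zeta$ is also continuous and smooth on each of $M_\pm$. Hence $E$ is locally Lipschitz.

We compute $A$ off the null sets $\gamma$, $\{s=0\}$ and $\{r=b\}$. Differentiating $G=pE\tau+qE\nu$ shows that $A$ preserves both $\operatorname{span}\{\tau,\nu\}$ and $W$. Its matrix $A'$ in the basis $(\tau,\nu)$ and its scalar value $A''$ on $W$ are

$$A'=\begin{pmatrix}\partial_\tau p-q\,\partial_\tau\Phi&\ \partial_\nu p-q\,\partial_\nu\Phi\\ p\,\partial_\tau\Phi&\ \partial_\nu q+p\,\partial_\nu\Phi\end{pmatrix},\qquad A''=\frac{q\sin\Phi-p\cos\Phi}{\sinh y}. \tag{10}$$

Here $\partial_\nu q=1$ for $r<b$, and $\partial_\nu q=1+k$ for $r>b$.

For large $k$, the following estimates hold on $S$:

$$N\le\frac{\sqrt k}{2\varepsilon},\qquad\cosh r\le3\varepsilon^8\sqrt k,\qquad0\le\frac{2\varepsilon^4p}{b}\le4\varepsilon^3N^2\le\varepsilon k. \tag{11}$$

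Since $r/\sinh r\ge e^{-r}\ge1-b-t$ and $kt/\sinh r\ge t$, we also have

$$1-b\le\frac q{\sinh r}\le1+k. \tag{12}$$

All implied constants below are absolute.

PART 1. Consider $A''$. On $S$, we have $0\le\vartheta\le2\varepsilon^4\sin\varphi$, and so $\sin\Phi=(1+O(\varepsilon))\sin\varphi$. The first term of $A''$ is therefore $(1+O(\varepsilon))q/\sinh r$. The second term vanishes on $M_-$. On $M_+$ it equals $p\sin\vartheta/\sinh y$, which lies in $[0,2\varepsilon^4p/b]$. By (11) and (12), the bounds (9) hold on $W$.

PART 2. Consider $A'$ on $M_-$. Here $p=0$ and $\partial_\tau\Phi=-(1+O(\varepsilon))/\sinh r$. The term $q\,\partial_\nu\Phi$ vanishes for $r>b$, and it lies in $[0,2\varepsilon^4]$ for $r<b$. Thus

$$A'=\begin{pmatrix}(1+O(\varepsilon))\,q/\sinh r&O(\varepsilon)\\0&\partial_\nu q\end{pmatrix},$$

and (9) follows from (12).

PART 3. Consider $A'$ on $M_+$, where

$$\partial_\tau p=1-\tanh^2y,\qquad\partial_\nu p=-p\tanh y,\qquad\partial_\tau\Phi=-\frac{\varepsilon^4\min\{y/b,1\}}{N\cosh y}.$$

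As $0\le p\le2N$, we have $p\,\partial_\tau\Phi=O(\varepsilon)$.

Suppose first that $y<b$. Then $q=y$, $|\partial_\nu p|\le2Nb=2\varepsilon$ and $0\le\partial_\nu\Phi\le2\varepsilon^4/b$. Hence

$$A'=\operatorname{diag}(1,\ 1+p\,\partial_\nu\Phi)+O(\varepsilon).$$

By (11), $0\le p\,\partial_\nu\Phi\le\varepsilon k$, which gives (9).

Suppose next that $y>b$. Then $\partial_\nu\Phi=0$, and

$$A'=\begin{pmatrix}1-\tanh^2y+\lambda&-p\tanh y\\O(\varepsilon)&1+k\end{pmatrix},\qquad\lambda=\frac{\varepsilon^4q}{N\cosh y}.$$

From $kt\le q\le(1+k)y$ and (11), we obtain $t/\varepsilon^2\le\lambda\le k$ for large $k$. In particular, $\|A'\|\le1+k+2N+O(\varepsilon)=(1+O(\varepsilon))k$. For $\eta=\eta_1\tau+\eta_2\nu$,

$$|p\tanh y\ \eta_1\eta_2|\le k\eta_2^2+w_0^2\tanh^2y\ \eta_1^2.$$

Finally, $1+w_0^2\le\varepsilon^{-2}$ and $\tanh^2y\le y=t+b$. Therefore

$$(1+w_0^2)\tanh^2y\le\frac{t+b}{\varepsilon^2}\le\lambda+O(\varepsilon).$$

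The last two inequalities give $g(A\eta,\eta)\ge(1-O(\varepsilon))\|\eta\|^2$. □

**Theorem 4.1** *As $D\to\infty$, uniformly in $n\ge2$,*

$$\kappa_{\mathbb H^n}(D)=\Big(1+O\Big(\frac{\log\log D}{\log D}\Big)\Big)\frac{D^2}{\log^2D}.$$

*The same formula holds if the triples are also required to satisfy $f\in C^\infty$ and $\|A\|\le L$ on $\Omega$.*

*Proof* For the lower bound, it suffices to consider triples with $\operatorname{dist}(x_0,x^*)\ge D$ and $\kappa\le D^2$. For these, (7) gives $D/\sqrt\kappa\le\log D+O(\log\log D)$.

For the upper bound, choose $k$ such that $N=D+1$. Then $w_0=\log D+O(\log\log D)$, and $k=N^2/w_0^2$ has the stated asymptotic form. It remains to smooth the pair $(f,E)$ of Lemma 4.1, with $k$ and $n$ fixed.

Identify $\mathbb H^n$ with $\mathbb R^n$ by a global chart and fix a smooth orthonormal frame. Then $E$ and $A$ become matrix-valued functions, with $E\in\mathrm O(n)$. Let $\psi_j$ be nonnegative mollifiers with supports shrinking to $0$. Let $\Pi$ send an invertible matrix to its orthogonal polar factor. On a fixed neighborhood of a ball containing $S$, and for large $j$, put

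$$f_j=f*\psi_j,\qquad\widetilde E_j=E*\psi_j,\qquad E_j=\Pi(\widetilde E_j).$$

The function $f_j$ is defined everywhere. We extend $E_j$ by composing it with a smooth map of $\mathbb R^n$ into that neighborhood which is the identity near $S$. This defines a path-independent isometric transporter $\mathscr L_j$.

By the chain rule, the operator (2) for a pair $(f,\Pi(E))$ has the form $F(x,\partial f,E;\partial^2f,\partial E)$. Here $F$ is continuous, and it is affine in the pair formed by its last two arguments. The operator for $(f_j,E_j)$ is therefore

$$A_j(x)=\int F\big(x,\partial f_j(x),\widetilde E_j(x);\partial^2f(z),\partial E(z)\big)\,\psi_j(x-z)\,\mathrm dz.$$

The functions $\partial f$ and $E$ are continuous, while $\partial^2f$ and $\partial E$ are locally bounded. Consequently, $A_j-A*\psi_j\to0$ uniformly on

$$S'=\{s\le3N/2,\ r\le w_0+1/2\}\subset\operatorname{int}S.$$

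The matrices satisfying (9) form a closed convex set. Hence, for large $j$, the operator $A_j$ satisfies (9) everywhere on $S'$, with $C+1$ in place of $C$.

Take $x_0=\gamma(N)$. On $\partial S'$, we have $f>N^2/2=f(x_0)$. So, for large $j$, the component $\Omega_j$ of $\{f_j\le f_j(x_0)\}$ that contains $x_0$ lies in $S'$. Moreover, $f(\gamma(s))=s^2/2$ on $[0,N]$, and $f_j\to f$ in $C^1$ on $S$. It follows that, for large $j$, $\operatorname{grad}f_j(x_0)\ne0$ and $\gamma([0,N])\subset\Omega_j$.

Thus $(\mathscr L_j,f_j,x_0)$ is regular, with condition number $(1+O(\varepsilon))k$. Its minimizer satisfies $f_j(x_j^*)\le f_j(o)\to0$. Since $o$ is the only zero of $f\ge0$, we get $x_j^*\to o$. Therefore $\operatorname{dist}(x_0,x_j^*)\ge N-1=D$ for large $j$. □

When $M$ has a Euclidean factor, a simpler construction is available.

**Theorem 4.2** *Let $M=\mathbb R\times M'$, where $M'$ is a Hadamard manifold with $-1\le K\le0$. Then*

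$$\kappa_M(D)\le\Big(\frac14+o(1)\Big)\frac{D^2}{\log^2D}.$$

*In particular, for fixed $m\ge2$, the cone $\mathcal P_m$ of real positive definite $m\times m$ matrices with the affine-invariant metric satisfies $\kappa_{\mathcal P_m}(D)=\Theta(D^2/\log^2D)$.*

*Proof* Fix $o\in M'$, and put $r=\operatorname{dist}(o,\cdot)$ and $P=\mathrm d(\exp_o^{-1})$. Write $P=E'|P|$ for the polar decomposition, which is smooth. By the Gauss lemma, $E'\operatorname{grad}(r^2/2)=\exp_o^{-1}$. For $k>1$, take

$$E=\mathrm{id}\oplus E',\qquad f=\tfrac12(s^2+kr^2),\qquad x_0=(\sqrt k\log k,\ o).$$

Then $G=(s,k\exp_o^{-1})$ and $A=\mathrm{id}\oplus k|P|$. On $\Omega$, we have $r\le\log k$. The eigenvalues of $k|P|$ thus lie between $kr/\sinh r\ge ke^{-r}\ge1$ and $k$. Hence $\kappa_M(\sqrt k\log k)\le k$, which is the first assertion.

With the metric $g_X(U,V)=\operatorname{trace}(X^{-1}UX^{-1}V)$, the space $\mathcal P_m$ is isometric to $\mathbb R\times\mathrm{SL}(m)/\mathrm{SO}(m)$. It is homogeneous, its curvature lies in $[-\frac12,0]$, and its volume growth is exponential; see, for example, [8, Lemma 8 and Appendix J]. Corollary 3.1 supplies the matching lower bound. □

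**Remark 4.1** For comparison, replace $A$ by $\operatorname{Hess}f$ in (3), which corresponds to parallel transport. The linear order found in [6–8] then takes the exact form $D\coth D$ on $\mathbb H^n$. Indeed, Lemma 2.1 remains valid, with $\|G\|=\|\operatorname{grad}f\|$. Consider a point of $\Omega$ at maximal distance $D'\ge D$ from $x^*$. There, (4) and (5) give $\|\operatorname{grad}f\|\ge\mu D'$, and the principal curvatures of $\Sigma$ are at least $\coth D'$. Hence $\kappa\ge D\coth D$, with equality for the squared distance.

**Remark 4.2** The lower bounds need both isometry and path independence. On $\mathbb H^n$, let $r=\operatorname{dist}(o,\cdot)$, $f=r^2/2$ and $V=\operatorname{grad}f$. The choice $E=\mathrm d(\exp_o^{-1})$ gives a path-independent, non-isometric transporter with $A=\mathrm{id}$. On the other hand,

$$\nabla'_\xi X=\nabla_\xi X+\frac{r\coth r-1}{r^2}\big(g(X,\xi)V-g(X,V)\xi\big)$$

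is a smooth metric connection with $\nabla'V=\mathrm{id}$. Its transport along geodesic segments is isometric, and again $A=\mathrm{id}$. So either property alone permits $\kappa=1$ on all of $\mathbb H^n$.

**Example 4.1** Let $a_1,\dots,a_m\in B(z,1)\subset\mathbb H^n$, and consider the center of mass problem

$$f(x)=\frac1{2m}\sum_{i=1}^m\operatorname{dist}^2(x,a_i),\qquad\operatorname{dist}(x_0,z)=D>2.$$

The sublevel set of $x_0$ is geodesically convex. It contains $B(z,D-2)$ and is contained in $B(z,D+2)$. On this set, the eigenvalues of $\operatorname{Hess}f$ lie in $[1,D+4]$. Nevertheless, by Theorem 3.2, every path-independent isometric transporter for which (3) holds has

$$\kappa\ge\frac{\sinh(D-2)}{D-2}.$$

## 5 Conclusions

On hyperbolic space, requiring an isometric transport to be path-independent gives a least condition number asymptotic to $(D/\log D)^2$, compared with $D\coth D$ under parallel transport. For sublevel sets containing a ball of radius $\rho$, the exact value is $\sinh\rho/\rho$. A lower bound of order $(D/\log D)^2$ holds whenever the volume of balls grows uniformly exponentially, and this order is attained on positive definite matrices of fixed size. We have not determined the sharp constant for positive definite matrices, nor the exact order on general symmetric spaces of noncompact type.

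## References

1. Absil, P.A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press, Princeton (2008)
2. Ring, W., Wirth, B.: Optimization methods on Riemannian manifolds and their application to shape space. SIAM J. Optim. **22**, 596–627 (2012)
3. Huang, W., Absil, P.A., Gallivan, K.A.: Intrinsic representation of tangent vectors and vector transports on matrix manifolds. Numer. Math. **136**, 523–543 (2017)
4. Huang, W., Gallivan, K.A., Absil, P.A.: A Broyden class of quasi-Newton methods for Riemannian optimization. SIAM J. Optim. **25**, 1660–1685 (2015)
5. Li, X.B., Huang, N.J., Ansari, Q.H., Yao, J.C.: Convergence rate of descent method with new inexact line-search on Riemannian manifolds. J. Optim. Theory Appl. **180**, 830–854 (2019)
6. Hamilton, L., Moitra, A.: No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657 (2021)
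7. Martínez-Rubio, D.: Global Riemannian acceleration in hyperbolic and spherical spaces. arXiv:2012.03618 (2020)
8. Criscitiello, C., Boumal, N.: Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In: Conference on Learning Theory (2022). arXiv:2111.13263
9. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959 (2023)
10. Milnor, J.: A problem in cartography. Am. Math. Mon. **76**, 1101–1112 (1969)
11. Kloeckner, B.: Curvatures and anisometry of maps. arXiv:1403.4197 (2014)
12. Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)
13. Milnor, J.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
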